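\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uL}{\underline{\Lambda}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Rates of Continuous-Time Decentralized Estimation With Exact Sensors and Noisy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurate a decentralized online estimation algorithm can be when the sensors are noiseless, the measurement matrices are random, and the nodes see each other's states in isotropic white noise of intensity $\sigma$. The digraph is strongly connected, and the nodes excite, in finite mean time, known subspaces that span the parameter space. All causal algorithms are allowed, including those with a shared random seed. Let $M>0$ be the total number of dimensions that the individual nodes miss, and let $d$ bound the in- and out-degrees. We show that the optimal mean square error of the states has order $1/t$, with a constant between $\sigma^2M/(4d)$ and $\sigma^2M$. The upper bound is asymptotically sharp on long paths, and linear algorithms can exceed it by an arbitrarily large factor. We then require every node to keep, in addition, a private estimate whose squared error is almost surely $\mathcal O(t^{-r})$, where $r>1$. The optimal constant becomes exactly $r\sigma^2$ times the value of a linear program on undirected trees, directed rings and all other networks satisfying a cut condition. On every undirected graph it is within a factor $12$ of $r\sigma^2$ times a fractional domination number.
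\end{abstract}

\begin{IEEEkeywords}
Decentralized online estimation, additive communication noise, optimal convergence rate, implicit communication, network coding.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} sensor networks and vehicle formations, a node often learns what its neighbours believe by measuring their states through noise. The state of a node then has two jobs. It is the node's estimate of the unknown parameter, and it is the only signal that the node can send. These jobs conflict, because states that are close to agreement carry little signal power.

Many decentralized estimation algorithms tolerate communication noises. Kar et al. \cite{KMR} proved consistency and asymptotic normality of consensus+innovations algorithms. Zhang and Zhang \cite{ZZ} treated Markovian switching topologies, and Jakovetic et al. \cite{JVB} used a nonlinear recursion against heavy-tailed noises. Fu et al. \cite{FCL} recently considered a continuous-time model in which the sensors are exact, the measurement matrices are random, and all noise lies on the links. They proved mean square convergence of a linear algorithm under a persistence of excitation condition. Each of these works analyses a prescribed recursion. The usual benchmark for such a recursion is the centralized estimator \cite{KM}. In the model of \cite{FCL} that benchmark gives no information, since a fusion center knows the parameter exactly after a finite time.

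Known performance limits are of two kinds. The first kind restricts the algorithm or the reference frame. The error of noisy averaging depends on the spectral gap \cite{RW}. Errors caused by relative measurements accumulate like effective resistances \cite{BH,BJMP}. Least-squares estimators that relay their estimates along a hierarchy learn slowly \cite{KR,DR}. The second kind allows arbitrary algorithms, but gives the nodes a channel whose capacity is unrelated to their errors \cite{ASD,XR}. The closest result of this kind is due to Li et al. \cite{LSY}. For exact sensors and a fixed transmit power, they obtained exponentially decaying errors and identified the exponent to first order at high signal-to-noise ratio.

Neither kind of result answers the following question about the model of \cite{FCL}: \emph{when the estimate is also the message, what accuracy can the best algorithm reach?} We call the number of dimensions that a node cannot observe its deficit, and write $M$ for the sum of the deficits. Our results are as follows. They assume a strongly connected digraph, nondegenerate link noise of intensity $\sigma$, and known local subspaces that span the parameter space and are excited in finite mean time.

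\begin{itemize}
\item In contrast with \cite{KMR,ZZ,JVB,FCL}, we optimize over all causal algorithms, with a shared seed allowed. If $M>0$, the optimal mean square error of the states has order $1/t$. Its constant $\kappa^*$ satisfies
$$\sigma^2M/(4d)\le\kappa^*\le\sigma^2M,$$
where $d$ bounds the in- and out-degrees. The spectral gap, the diameter and the strength of the excitation do not appear. The upper bound is asymptotically sharp on long paths.
\item In contrast with the settings of \cite{RW,BH,BJMP}, noise need not accumulate with distance. Linear algorithms do obey an effective resistance bound. On a path of $N$ nodes with one informed end, their constant is at least of order $N^2$, while $\kappa^*$ is of order $N$. The ratio can be arbitrarily large even for two nodes.
\item A node can know the parameter much better than its state shows. Let $\kappa_r$ be the optimal constant when each node must also keep a private estimate with squared error $\mathcal O(t^{-r})$ almost surely, where $r>1$. Under a cut condition, which holds for all undirected trees and directed rings, we prove that
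$$\kappa_r=r\sigma^2\Lambda,$$
where $\Lambda$ is the value of an explicit linear program. For every undirected graph we prove that $r\sigma^2\Gamma\le\kappa_r\le12r\sigma^2\Gamma$, where $\Gamma$ is a fractional domination number with the deficits as demands. Unlike in \cite{LSY}, the signal power tends to zero and is paid for in estimation error.
\end{itemize}
We do not determine the exact value of $\kappa^*$ for a fixed network with $M>0$.

The proofs use several known ideas. The lower bound combines a cut-set argument with the relation between information and signal energy \cite{Duncan}, in the almost-every-parameter form of Rissanen \cite{Rissanen}. Cut-set bounds on multicast energy appear in \cite{JKV}. Signalling through a costly state, and the advantage of quantization in doing so, go back to \cite{Wit,MS}. Our algorithm uses orthogonal signalling \cite{Gallager}, random network codes \cite{ACLY,ADT}, and a safeguard modelled on Hodges' superefficient estimator. As in \cite{LSY}, its decoder searches over quantized local projections. For packets sent over noiseless links, the programs defining $\Lambda$ and $\Gamma$ are those of Courtade and Wesel \cite{CW}, who showed that the first is achievable with divisible packets.

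Section \ref{sec:form} formulates the problem, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:alg} constructs the coded algorithm. Section \ref{sec:opt} derives the optimal constants, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. All lemmas are proved in Appendix \ref{app}.

Symbols and notations:
$\|\cdot\|$: Euclidean or spectral norm;
$\|\cdot\|_\infty$: maximum norm;
$\otimes$: Kronecker product;
$A^{+}$: pseudoinverse of $A$;
$\lfloor\cdot\rfloor$: componentwise integer part;
$\mathbf 1\{\cdot\}$: indicator of an event;
$p(B)=\sum_{j\in B}p_j$ for a set $B$ of nodes;
$T_k=\exp(k)$.

\section{Problem Formulations}\label{sec:form}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops, with $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and $\cN_i=\{j:(j,i)\in\mathcal E\}$. An undirected edge is a pair of opposite links. The unknown parameter is $\theta\in\R^n$. Node $i$ has a state $\theta_i(t)\in\R^n$ and observes
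\begin{align}
dz_i(t)&=H_i(t)\theta\,dt,\label{eq:z}\\
dy_{ji}(t)&=(\theta_j(t)-\theta_i(t))\,dt+\sigma\,dw_{ji}(t),\qquad j\in\cN_i.\label{eq:y}
\end{align}
Here $\sigma>0$, the observations start at zero, and the $w_{ji}$ are independent standard $n$-dimensional Brownian motions. Write $e_i=\theta_i-\theta$, and let $e$ be the stacked error. The following assumption is in force throughout.

\begin{assumption}\label{as}
(i) $\mathcal G$ is strongly connected.
(ii) $H=\{H_i(t)\}$ is a bounded measurable process, independent of the noises, whose law does not depend on $\theta$.
(iii) There are deterministic subspaces $S_i$ with $S_1+\dots+S_N=\R^n$ such that the rows of $H_i(t)$ lie in $S_i$ and $\E\tau<\infty$, where
$$\tau=\inf\Big\{t:\ \operatorname{range}\int_0^tH_i^\top(s)H_i(s)\,ds=S_i\ \text{ for all } i\Big\}.$$
\end{assumption}

Let $\Pi_i$ be the orthogonal projector onto $S_i$, and let $\Pi_i(t)$ be the one onto the range of $\int_0^tH_i^\top H_i\,ds$. At time $t$, node $i$ knows
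$\Pi_i(t)\theta=(\int_0^tH_i^\top H_i\,ds)^+\int_0^tH_i^\top dz_i$. This equals $\Pi_i\theta$ for $t>\tau$.

\begin{remark}
(i) Assumption \ref{as} (iii) holds if $H$ is an irreducible finite Markov chain and the stationary mean of $\sum_iH_i^\top H_i$ is positive definite. It does not require the excitation to persist.
(ii) In \cite{FCL}, the link noise is a fixed vector times a scalar Brownian motion. For $n=1$ and equal intensities this is (\ref{eq:y}). For $n\ge2$ it leaves a noiseless direction on each link, along which real numbers can be passed exactly. We therefore take the noise to be nondegenerate.
(iii) Suppose that the link covariances differ but lie between $\underline\sigma^2I_n$ and $\overline\sigma^2I_n$. A receiver can add noise of its own. Hence our lower bounds on the optimal constants hold with $\underline\sigma$, and our upper bounds hold with $\overline\sigma$.
\end{remark}

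\begin{definition}
The \emph{data} of node $i$ at time $t$ are the paths of $H_i$, $z_i$ and $y_{ji}$, $j\in\cN_i$, on $[0,t]$, together with a common random seed independent of $H$ and the noises. An \emph{algorithm} specifies each $\theta_i$ as a progressively measurable, locally square integrable function of the data of node $i$, such that (\ref{eq:y}) has a solution for every $\theta$. Its design may use $\mathcal G$, $\sigma$ and $S_1,\dots,S_N$. A \emph{readout} $\hat\theta_i$ is a further progressively measurable function of the same data. It is not observed by the other nodes.
\end{definition}

Solutions are taken in the weak sense. Let $P^0$ be the law under which the $y_{ji}/\sigma$ are independent standard Brownian motions, independent of $H$ and the seed. On $[0,T]$, the law $P_\theta$ of the closed loop has the Girsanov density \cite[Ch.~7]{LS}
\begin{equation}\label{eq:Z}
Z_T=\prod_{(j,i)\in\mathcal E}\exp\Big(\frac1{\sigma^2}\int_0^T(\theta_j-\theta_i)^\top dy_{ji}-\frac1{2\sigma^2}\int_0^T\|\theta_j-\theta_i\|^2dt\Big)
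\end{equation}
with respect to $P^0$. We use versions that are jointly measurable in $\theta$.

\begin{definition}
The \emph{error constant} of an algorithm is
$$\kappa=\sup_{b>0}\ \limsup_{t\to\infty}\ \sup_{\|\theta\|\le b}\ t\,\E_\theta\|e(t)\|^2 .$$
Its infimum over all algorithms is $\kappa^*$. Readouts have \emph{order} $r$ if $\|\hat\theta_i(t)-\theta\|^2=\mathcal O(t^{-r})$ $P_\theta$-a.s. for all $i$ and $\theta$. For $r>1$, $\kappa_r$ is the infimum of $\kappa$ over the algorithms that admit readouts of order $r$.
\end{definition}

\begin{definition}\label{def:lin}
An algorithm is \emph{linear} if
$$\theta_i(t)=f_i(t)+G_i(t)\Pi_i\theta+\sum_{j\in\cN_i}\int_0^tK_{ji}(t,s)\,dy_{ji}(s),$$
where the measurable coefficients depend only on $H$ and the seed, and are bounded by deterministic constants on bounded time sets.
\end{definition}

The algorithm of \cite{FCL} is
$d\theta_i=\alpha H_i^\top(dz_i-H_i\theta_i\,dt)+\beta\sum_{j\in\cN_i}a_{ij}\,dy_{ji}$.
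By variation of constants, it is linear for all locally bounded gains $\alpha(t)$, $\beta(t)$ and deterministic initial values.

For $U\subseteq\mathcal V$, put
$$S_U=\sum_{i\in U}S_i,\qquad c(U)=n-\dim S_U,\qquad m_i=c(\{i\}),\qquad M=\sum_im_i.$$
For $j\notin U$, let $d_j(U)$ be the number of links from $j$ into $U$, and let $\partial U=\{j\notin U:d_j(U)\ge1\}$. We call $p\in[0,\infty)^N$ \emph{feasible} if $p(\partial U)\ge c(U)$ for all nonempty $U$. With all minima taken over $p\ge0$, define
\begin{align*}
\Lambda&=\min\{p(\mathcal V):\ p\text{ is feasible}\},\\
\uL&=\min\Big\{p(\mathcal V):\ \sum_{j\in\partial U}d_j(U)p_j\ge c(U)\text{ for all nonempty }U\Big\},\\
\Gamma&=\min\{p(\mathcal V):\ p(\cN_i)\ge m_i\text{ for all }i\}.
\end{align*}
Finally, let $\hat L$ be the symmetric matrix with $x^\top\hat Lx=\sum_{(j,i)\in\mathcal E}(x_j-x_i)^2$, and let $\lambda$ be its largest eigenvalue. If all in- and out-degrees are at most $d$, then $\lambda\le4d$.

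\section{Asymptotic lower bounds on the errors}\label{sec:lower}

The basic lemma says that a set of nodes cannot learn $\theta$ unless the signals entering it differ sufficiently from anything that it can predict.

\begin{lemma}\label{lem:cut}
Let $U$ be nonempty with $c(U)\ge1$. For each link $(j,i)$ with $j\notin U$ and $i\in U$, let $\xi_{ji}$ be a progressively measurable, locally square integrable function of the pooled data of $U$. Put
$$Q(T)=\frac1{\sigma^2}\sum_{(j,i)\in\mathcal E,\ j\notin U,\ i\in U}\int_0^T\|\theta_j-\xi_{ji}\|^2dt .$$
Let $\eta_k$ be a function of the data of $U$ at time $T_k$, and let $0<a<b$. Then, for Lebesgue almost every $\theta$, $P_\theta$-a.s. only finitely many integers $k\ge1$ satisfy both
$$Q(T_k)\le a\,c(U)\,k\qquad\text{and}\qquad\|\eta_k-\theta\|^2\le T_k^{-b}.$$
\end{lemma}

Denote $R_j(T)=\int_0^T\|e_j\|^2dt$ and $R(T)=\sum_jR_j(T)$.

\begin{theorem}\label{th:lower}
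For every algorithm and Lebesgue almost every $\theta$, the following hold $P_\theta$-a.s.

{\rm(i)} $\liminf_{T\to\infty}R(T)/\ln T\ge\sigma^2M/\lambda$.

{\rm(ii)} If the algorithm admits readouts of order $r>1$, then $\liminf_{T\to\infty}R(T)/\ln T\ge r\sigma^2\uL$.

\noindent Consequently, $\kappa^*\ge\sigma^2M/\lambda$ and $\kappa_r\ge r\sigma^2\uL$.
\end{theorem}

\begin{proof}
We may assume that $M\ge1$.

(i) Fix $0<a<b<1$. For each $i$ with $m_i\ge1$, apply Lemma \ref{lem:cut} with $U=\{i\}$, $\xi_{ji}=\theta_i$ and $\eta_k=T_k^{-1}\int_0^{T_k}\theta_i\,dt$. Call the resulting process $Q_i$.

Suppose that $k$ is large and $R(T_k)\le a\sigma^2Mk/\lambda$. For every such $i$, Jensen's inequality gives $\|\eta_k-\theta\|^2\le R(T_k)/T_k\le T_k^{-b}$. Moreover,
$$\sum_iQ_i(T_k)\le\frac1{\sigma^2}\int_0^{T_k}e^\top(\hat L\otimes I_n)e\,dt\le aMk,$$
so $Q_i(T_k)\le am_ik$ for some $i$ with $m_i\ge1$. By Lemma \ref{lem:cut}, this happens for only finitely many $k$. Since $R$ is nondecreasing, letting $a\uparrow1$ along a sequence proves (i).

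(ii) Replace $\hat\theta_i(t)$ by zero whenever its norm exceeds $t$. The readouts are then locally bounded and still have order $r$, so $\int_0^\infty\|\hat\theta_i-\theta\|^2dt<\infty$ a.s. Let $U$ be nonempty with $c(U)\ge1$, and pick $i_0\in U$. Apply Lemma \ref{lem:cut} with $\xi_{ji}=\hat\theta_i$, $\eta_k=\hat\theta_{i_0}(T_k)$ and $a<b<r$. Its second inequality holds for all large $k$. Letting $a\uparrow r$ gives $\liminf Q(T)/\ln T\ge r\,c(U)$. By Minkowski's inequality,
$$\sigma\sqrt{Q(T)}\le\Big(\sum_{j\in\partial U}d_j(U)R_j(T)\Big)^{1/2}+\mathcal O(1).$$
Hence, for each $a<r$ and all large $T$, the vector $(R_j(T)/(a\sigma^2\ln T))_j$ satisfies every constraint in the definition of $\uL$. This proves (ii).

Finally, suppose that $\kappa<\infty$, and fix a nonexceptional $\theta$ and $\varepsilon>0$. There is $t_0>0$ with $\E_\theta\|e(t)\|^2\le(\kappa+\varepsilon)/t$ for $t\ge t_0$. Fatou's lemma applied to $(R(T)-R(t_0))/\ln T$ gives the last assertion.
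\end{proof}

Linear algorithms face a further obstacle, which is a version of the effective resistance bound of \cite{BH}. Let $\mathcal K=S_1^\perp\times\dots\times S_N^\perp$, a space of dimension $M$. Let $\hat L_{\mathcal K}$ be the operator on $\mathcal K$ associated with the quadratic form of $\hat L\otimes I_n$. It is positive definite, since $\mathcal G$ is connected and $\bigcap_iS_i^\perp=\{0\}$.

\begin{theorem}\label{th:lin}
Let $M\ge1$. If a linear algorithm converges in mean square for every $\theta$, then for every $\theta$,
$$\liminf_{t\to\infty}t\,\E_\theta\|e(t)\|^2\ge\sigma^2\operatorname{tr}\big(\hat L_{\mathcal K}^{-1}\big).$$
\end{theorem}

\begin{proof}
Given $H$ and the seed, the closed loop is a linear Volterra equation with a locally bounded kernel. Its unique solution, in stacked form, is
$$\bar f(t)+A(t)\theta+\sigma\int_0^t\Psi(t,s)\,dw(s).$$
The coefficients are again bounded by deterministic constants on bounded time sets. The blocks $A_i$ of $A$ satisfy
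$$A_i(t)=G_i(t)\Pi_i+\sum_{j\in\cN_i}\int_0^tK_{ji}(t,s)(A_j(s)-A_i(s))\,ds.$$
The conditional mean of $e_i(t)$ is $\bar f_i(t)+(A_i(t)-I_n)\theta$. It tends to zero in mean square for every $\theta$, so $\E\|A_i(t)-I_n\|^2\to0$.

Fix a unit vector $v=(v_i)\in\mathcal K$. Put $X_i=A_iv_i$ and $g_{ji}=A_j(v_i-v_j)$. Since $\Pi_iv_i=0$,
$$X_i(t)=\sum_{j\in\cN_i}\int_0^tK_{ji}(t,s)\big(X_j(s)-X_i(s)+g_{ji}(s)\big)ds.$$
This is the closed loop with $f=0$, $\theta=0$ and $\sigma\,dw$ replaced by $g\,ds$. Therefore $X(t)=\int_0^t\Psi(t,s)g(s)\,ds$. The Cauchy--Schwarz inequality and the conditional It\^o isometry yield
$$\big(\E\,v^\top X(t)\big)^2\le\sigma^{-2}\,\E_\theta\big[(v^\top e(t))^2\big]\ \E\int_0^t\|g\|^2ds .$$
The left side tends to $1$, and $t^{-1}\E\int_0^t\|g\|^2ds\to v^\top\hat L_{\mathcal K}v$. Thus $\liminf t\,\E_\theta[(v^\top e(t))^2]\ge\sigma^2/(v^\top\hat L_{\mathcal K}v)$. Sum this over an orthonormal eigenbasis of $\hat L_{\mathcal K}$.
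\end{proof}

\section{Asymptotic convergence of a coded algorithm}\label{sec:alg}

In our algorithm, each state is a piecewise constant readout plus a ripple of size $t^{-1/2}$. The ripples carry further digits of $\theta$ before these are needed. Coding near capacity is not reliable enough by itself to give a mean square error of order $1/t$. The nodes therefore also use time averages of their neighbours' states to limit the damage of decoding errors.

Fix $r\ge1$, a feasible $p$ and $\gamma>1$. Put $s=r\gamma^3$, and choose an integer $J>N$ with $\gamma(J-N)>J$. Let $I_\ell=[2^\ell,2^{\ell+1})$, $\ell_0=1$, and
$$L_k=\Big\lceil\frac{(\gamma-1)\ell_k}{J}\Big\rceil,\quad\ell_{k+1}=\ell_k+JL_k,\quad\delta_k=2^{-s\ell_k/2},\quad B_{j,k}=\big\lceil2^{\gamma sp_jL_k/2}\big\rceil .$$
Then $\ell_{k+1}/\ell_k\to\gamma$. For $k\ge1$, \emph{block} $k$ consists of the intervals $I_\ell$ with $\ell_k\le\ell<\ell_{k+1}$. It is divided into $J$ \emph{rounds} of $L_k$ consecutive intervals. Below, $C$ and $\varepsilon_0$ denote positive constants that may change from line to line and do not depend on $k$, $\ell$ or $\theta$. The construction has three steps.

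\medskip
(I) \emph{Sending an index.} The Hobby--Rice theorem \cite{HR} states that, for any $\nu$ integrable functions on an interval, some $\pm1$-valued step function with at most $\nu$ jumps is orthogonal to all of them. Hence we can choose successively functions $\phi_\nu(t)=\pm t^{-1/2}$ on $[1,2)$ that have integral zero and are mutually orthogonal. Extend them by $\phi_\nu(t)=2^{-\ell/2}\phi_\nu(2^{-\ell}t)$ on $I_\ell$. Then
\begin{equation}\label{eq:phi}
\phi_\nu^2(t)=\frac1t,\qquad\int_{I_\ell}\phi_\nu\,dt=0,\qquad\int_{I_\ell}\phi_\nu\phi_{\nu'}\,dt=\mathbf 1\{\nu=\nu'\}\ln2 .
\end{equation}
Fix a unit vector $u\in\R^n$. To send $\nu\in\{1,\dots,B_{j,k}\}$ in a round of block $k$, node $j$ sets
\begin{equation}\label{eq:state}
\theta_j(t)=\hat\theta_j[\ell]+\gamma\sigma\sqrt{sp_j}\,\phi_\nu(t)\,u,\qquad t\in I_\ell,
\end{equation}
on each interval of the round. The readout $\hat\theta_j[\ell]$ is defined in step (III).

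Node $i$ knows its own state, so it can form $dY_{ji}=dy_{ji}+\theta_i\,dt=\theta_j\,dt+\sigma\,dw_{ji}$. At the end of the round it \emph{reads} the index $\nu'\le B_{j,k}$ that maximizes $\int\phi_{\nu'}u^\top dY_{ji}$ over the round.

\medskip
(II) \emph{Exchanging digits.} For $v\in\R^n$, define the \emph{labels} $x_j^k(v)=\lfloor\Pi_jv/\delta_k\rfloor\in\mathbb Z^n$. A nonempty set of all points with a given tuple of $N$ labels is a \emph{cell}. Enumerate the cells and fix a point in each.

At the start of block $k$, node $j$ opens a \emph{record} containing $\lfloor\Pi_j(2^{\ell_k})\theta/\delta_k\rfloor$. After each round it appends the indices that it has read from its neighbours. In round $q$ it sends the value of a map $F_{j,k,q}$ at its current record. The seed supplies these maps. All their values are independent, and those of $F_{j,k,q}$ are uniform on $\{1,\dots,B_{j,k}\}$.

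Let $\mathcal D_j^{k,q}(v)$ be the record that node $j$ would hold after round $q$ if the nodes started from the labels of $v$ and no index were misread. It depends only on the seed and the cell of $v$, so every node can compute it. Choose $C_0\ge1$ such that
\begin{equation}\label{eq:C0}
\|v\|\le C_0\max_{j\in U}\|\Pi_jv\|_\infty\qquad\text{for all $v$ and all $U$ with }c(U)=0.
\end{equation}
After block $k$, node $i$ has a \emph{refinement map} $\Phi_{i,k}$. Given $a\in\R^n$, it finds the first cell that meets $\{v:\|v-a\|\le C_0\delta_{k-1}\}$ and on which $\mathcal D_i^{k,J}$ equals its actual record. It returns the fixed point of this cell, or $a$ if there is no such cell.

\begin{lemma}\label{lem:block}
Call block $k$ \emph{successful} if, for all $i$ and $a$,
$$\|a-\theta\|\le C_0\delta_{k-1}\quad\Longrightarrow\quad\|\Phi_{i,k}(a)-\theta\|\le C_0\delta_k .$$
However the readouts in (\ref{eq:state}) are chosen, block $k$ is successful with probability at least $1-C2^{-\varepsilon_0\ell_k}$.
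\end{lemma}

(III) \emph{Anchoring and clipping.} Choose a basis $\mathcal B$ of $\R^n$ consisting of unit vectors, each $h\in\mathcal B$ lying in some $S_{o(h)}$. For each $h$, fix a spanning tree of $\mathcal G$ directed away from $o(h)$. At time $2^\ell$, node $i$ defines its \emph{anchor} $\bar\theta_i[\ell]$ by
\begin{equation}\label{eq:anchor}
h^\top\bar\theta_i[\ell]=\begin{cases}h^\top\Pi_i(2^\ell)\theta,& i=o(h),\\[2pt]
2^{1-\ell}\int_{I_{\ell-1}}h^\top dY_{ji},& j\text{ is the parent of $i$ in the tree of }h.\end{cases}
\end{equation}
Put $\rho_\ell=\ell2^{-\ell/2}$, $k_0(\ell)=\min\{k\ge0:\delta_k<\ell\rho_\ell\}$ and $k_1(\ell)=\max\{k:\ell_{k+1}\le\ell\}$. If $1\le k_0\le k_1$, let
\begin{equation}\label{eq:dec}
\tilde\theta_i[\ell]=\Phi_{i,k_1}\circ\dots\circ\Phi_{i,k_0}(\bar\theta_i[\ell]),
\end{equation}
and otherwise let $\tilde\theta_i[\ell]=\bar\theta_i[\ell]$. The readout is obtained by clipping each coordinate:
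\begin{equation}\label{eq:clip}
h^\top\hat\theta_i[\ell]=\text{the point of }\big[h^\top\bar\theta_i[\ell]-\rho_\ell,\ h^\top\bar\theta_i[\ell]+\rho_\ell\big]\text{ nearest to }h^\top\tilde\theta_i[\ell].
\end{equation}
Algorithm \ref{alg} collects the steps. The states on $I_\ell$ are fixed at time $2^\ell$, so the closed loop has a unique solution.

\begin{algorithm}[h]
\caption{Coded decentralized online estimation at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set the state and the readout to zero for $t<2^{\ell_1}$.
\FOR{$\ell=\ell_1,\ell_1+1,\dots$}
\STATE If a round ends at time $2^\ell$, read the neighbours' indices and append them to the record.
\STATE If a block starts, open a new record. If a round starts, compute the index to send.
\STATE Compute the anchor by (\ref{eq:anchor}), refine it by (\ref{eq:dec}), and clip the result by (\ref{eq:clip}).
\STATE On $I_\ell$, use the readout $\hat\theta_i(t)=\hat\theta_i[\ell]$ and the state (\ref{eq:state}).
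\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:read}
For every $i$ and $\theta$, $\|\hat\theta_i[\ell]-\theta\|^2=o(2^{-r\ell})$ $P_\theta$-a.s. Moreover, $\E_\theta\|\hat\theta_i[\ell]-\theta\|^2=o(2^{-\ell})$ uniformly on bounded sets of $\theta$.
\end{lemma}

\begin{theorem}\label{th:ach}
Let $r\ge1$ and $\varepsilon>0$, and let $p$ be feasible. There is an algorithm with readouts of order $r$ such that, for all $j$ and $\theta$,
$$\lim_{t\to\infty}t\|e_j(t)\|^2=\lim_{t\to\infty}t\,\E_\theta\|e_j(t)\|^2=(1+\varepsilon)r\sigma^2p_j\qquad P_\theta\text{-a.s.}$$
The second limit is uniform on bounded sets of $\theta$.
\end{theorem}

\begin{proof}
Use Algorithm \ref{alg} with $\gamma^5=1+\varepsilon$. By (\ref{eq:phi}), the ripple in (\ref{eq:state}) has squared norm $\gamma^5r\sigma^2p_j/t$. By Lemma \ref{lem:read}, the readouts have order $r$, and $\sqrt t\,(\hat\theta_j(t)-\theta)$ tends to zero a.s. and, uniformly on bounded sets, in mean square. The triangle inequality gives both limits.
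\end{proof}

\begin{remark}
The algorithm does not rely on fast oscillations. On $I_\ell$, the ripple of node $j$ changes sign at most $B_{j,k}$ times. If $J$ is large enough, this is at most $|I_\ell|^{1/2}$ for all large $\ell$.
\end{remark}

\section{Optimal error constants}\label{sec:opt}

Theorems \ref{th:lower} (ii) and \ref{th:ach} differ only in how they count a node that has several links into the same set. The following condition removes this difference.

\begin{condition}\label{cond}
If a nonempty set $U$ induces a strongly connected subgraph and $c(U)\ge1$, then $d_j(U)\le1$ for all $j\notin U$.
\end{condition}

Condition \ref{cond} holds for undirected trees and directed rings, whatever the subspaces are. It also holds for any undirected graph in which every cycle with one node deleted has $c=0$. Indeed, two links from $j$ into a connected set $U$ close a cycle whose other nodes lie in $U$.

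\begin{lemma}\label{lem:lp}
{\rm(i)} $\Gamma\le\uL\le\Lambda\le M$.
{\rm(ii)} Under Condition \ref{cond}, $\uL=\Lambda$.
{\rm(iii)} If $\mathcal G$ is undirected, then $\Lambda\le12\Gamma$.
\end{lemma}

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold and let $r>1$.

{\rm(i)} $\sigma^2M/\lambda\le\kappa^*\le\sigma^2\Lambda\le\sigma^2M$.

{\rm(ii)} $r\sigma^2\uL\le\kappa_r\le r\sigma^2\Lambda$. Under Condition \ref{cond}, $\kappa_r=r\sigma^2\Lambda$.

{\rm(iii)} If $\mathcal G$ is undirected, then $r\sigma^2\Gamma\le\kappa_r\le12r\sigma^2\Gamma$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:ach} to an optimal feasible $p$, once with order $1$ and once with order $r$, and let $\varepsilon\to0$. This gives $\kappa^*\le\sigma^2\Lambda$ and $\kappa_r\le r\sigma^2\Lambda$. The rest follows from Theorem \ref{th:lower} and Lemma \ref{lem:lp}.
\end{proof}

For homogeneous networks, the bounds on $\kappa^*$ agree up to a universal factor, whatever the degree.

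\begin{corollary}\label{cor}
Let $\mathcal G$ be undirected and $d$-regular, and let all $m_i$ be equal. Then
$$\frac{\sigma^2M}{4d}\le\kappa^*\le\frac{12\sigma^2M}{d}.$$
If, in addition, $\mathcal G$ is $d$-vertex-connected and $c(U)=0$ whenever $|U|>N-d$, then $\kappa^*\le\sigma^2M/d$, and $\kappa_r=r\sigma^2M/d$ for all $r>1$.
\end{corollary}

\begin{proof}
Summing the constraints of $\Gamma$ gives $\Gamma\ge M/d$, and $p_j=m_1/d$ attains this value. Together with $\lambda\le4d$ and $\Lambda\le12\Gamma$, this proves the first claim. Under the additional hypotheses, let $U$ be nonempty with $c(U)\ge1$. Either $\partial U$ separates the graph, or $\partial U=\mathcal V\setminus U$. In both cases $|\partial U|\ge d$, so $p(\partial U)\ge m_1\ge c(U)$. Hence $\Lambda=\Gamma=M/d$.
\end{proof}

The next result shows that the factor $1$ in $\kappa^*\le\sigma^2M$ cannot be lowered.

\begin{theorem}\label{th:tree}
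Let $\mathcal G$ be an undirected tree rooted at node $1$, with $S_1=\R^n$ and $S_i=\{0\}$ for $i\ne1$. Let $N_j$ be the size of the subtree $V_j$ formed by $j$ and its descendants. Then
$$\sum_j\Big(1-\frac1{N_j}\Big)\le\frac{\kappa^*}{n\sigma^2}\le\big|\{j:N_j\ge2\}\big| .$$
The two bounds differ by at most a factor $2$. For a path rooted at one end,
$N-1-\ln N\le\kappa^*/(n\sigma^2)\le N-1$, and hence $\kappa^*/(\sigma^2M)\to1$ as $N\to\infty$.
\end{theorem}

\begin{proof}
A nonempty set with $c(U)\ge1$ omits the root, so it contains a node whose parent is outside it. Thus $p_j=n\mathbf 1\{N_j\ge2\}$ is feasible, which gives the upper bound.

For the lower bound, take an algorithm with $\kappa<\infty$, and let $\varepsilon>0$. Choose $t_0>0$ such that $\E_\theta\|e(t)\|^2\le(\kappa+\varepsilon)/t$ for $t\ge t_0$ and $\|\theta\|\le1$. Draw $\theta$ uniformly from the unit ball, and write $|X|_T^2=(\ln T)^{-1}\int_{t_0}^T\E\|X(t)\|^2dt$.

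Let $\xi_j(t)$ be a bounded, progressively measurable version of the conditional expectation of $\theta$ given the data of $V_j$ at time $t$. Put $a_j=|\theta_j-\xi_j|_T$, and $b_i=|\xi_j-\xi_i|_T$ when $i$ is a child of $j$. Both $\theta_j$ and $\xi_i$ are functions of the data of $V_j$. Orthogonality gives
$$|e_j|_T^2=a_j^2+|\theta-\xi_j|_T^2,\qquad|\theta-\xi_i|_T^2=b_i^2+|\theta-\xi_j|_T^2 .$$
Each $b_i^2$ is therefore counted at all $N_i$ nodes of $V_i$, so
\begin{equation}\label{eq:tree}
|e|_T^2\ge\sum_j\Big(a_j^2+\sum_{i\text{ child of }j}N_ib_i^2\Big).
\end{equation}

The only link entering $V_i$ is $(j,i)$, and $c(V_i)=n$. Let $\eta_k$ be the time average of $\theta_i$ over $[T_{k-1},T_k]$. Then $\E_\theta\|\eta_k-\theta\|^2=\mathcal O(1/T_k)$. For each $b<1$, Markov's inequality and the Borel--Cantelli lemma give $\|\eta_k-\theta\|^2\le T_k^{-b}$ for all large $k$, a.s. Lemma \ref{lem:cut} with $\xi_{ji}=\xi_i$, followed by Fatou's lemma, now yields
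$$a_j+b_i\ge|\theta_j-\xi_i|_T\ge\sigma\sqrt n-o(1)\qquad(T\to\infty).$$
If $N_j\ge2$, let $i$ be the child of $j$ with the least $b_i$. The $j$th term of (\ref{eq:tree}) is at least
$$a_j^2+(N_j-1)b_i^2\ge(1-1/N_j)(a_j+b_i)^2 .$$
Since $\limsup|e|_T^2\le\kappa+\varepsilon$, the lower bound follows. For the path, use $\sum_{k\le N}1/k\le1+\ln N$ and $M=n(N-1)$.
\end{proof}

\section{Examples}\label{sec:ex}

Table \ref{tab} evaluates the results for four undirected networks, with $\sigma=1$ and constant measurement matrices.

\begin{table}[h]
\centering
\caption{Error constants of four networks.}\label{tab}
\begin{tabular}{lccc}
\toprule
Network & Interval containing $\kappa^*$ & $\kappa_r$ for $r>1$ & Lower bound for linear algorithms\\
\midrule
Pair & $[1/2,\ 2]$ & $2r$ & $1/\sin^2\varphi$\\
Path & $[N-1-\ln N,\ N-1]$ & $r(N-1)$ & $N(N-1)/4$\\
Ring & $[N/8,\ N/2]$ & $rN/2$ & $N^2/(2\pi^2)$\\
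Star & $[1/(2d+2),\ 1/d]$ & $r$ & $1/(2d)$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Pair.} Let $N=n=2$, and let $S_1,S_2$ be lines at an angle $\varphi\in(0,\pi/2]$. Then $\Lambda=M=2$ and $\lambda=4$, and $\hat L_{\mathcal K}$ has eigenvalues $2(1\pm\cos\varphi)$. As the sensors become parallel, every linear algorithm deteriorates, while $\kappa^*$ stays bounded.

\emph{Path.} Let $n=1$, and let only one end observe $\theta$. Then $\Lambda=N-1$. The diagonal entry of $\hat L_{\mathcal K}^{-1}$ at distance $k$ from that end is $k/2$.

\emph{Ring.} Let $n=2$ and $N\ge3$, and let $S_i$ be the line at angle $\pi i/N$. Corollary \ref{cor} applies with $d=2$ and $M=N$. The eigenvalues of $\hat L_{\mathcal K}$ are $4-4\cos(\pi/N)\cos((2k+1)\pi/N)$, $0\le k<N$. Two of them equal $4\sin^2(\pi/N)$.

\emph{Star.} Let $n=1$, let the $d$ leaves observe $\theta$, and let the center observe nothing. Then $\Lambda=M=1$ and $\lambda=2d+2$. If the leaves display $\theta$ and the center averages all its observations $Y_{ji}$, the error constant is $1/d$. Thus $\kappa^*$ can be much smaller than $\lim_{r\downarrow1}\kappa_r$, and the lower bound in Theorem \ref{th:main} (i) must depend on the degrees.

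\section{Conclusions}\label{sec:con}

Under Assumption \ref{as}, and when some node has a deficit, the optimal mean square error of the states has order $1/t$. On digraphs of bounded degree, its constant is proportional to the total deficit. Linear algorithms can be worse by an arbitrarily large factor. Private estimates can converge almost surely at any polynomial rate. We determined the price of such a rate exactly under Condition \ref{cond}, and within a factor $12$ on every undirected graph.

Several questions remain open. We have not found the exact value of $\kappa^*$ even for two nodes, or that of $\kappa_r$ when $\uL<\Lambda$. Algorithm \ref{alg} needs the graph, the local subspaces and a shared seed, and its guarantees are asymptotic. It would be useful to reach the same constants with local knowledge and a controlled transient.

\appendices
\section{Proofs of the lemmas}\label{app}

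\noindent{\bf Proof of Lemma \ref{lem:cut}:}
Write $c=c(U)$, $T=T_k$ and $x=(b-a)c/4$. In (\ref{eq:Z}), replace $\theta_j$ by $\xi_{ji}$ in the factors of the links entering $U$ from outside, and call the result $\tilde Z_T$. Substituting (\ref{eq:y}) gives
$$\ln\frac{Z_T}{\tilde Z_T}=\mathcal M(T)+\frac12Q(T),\qquad\mathcal M(T)=\frac1\sigma\sum\int_0^T(\theta_j-\xi_{ji})^\top dw_{ji},$$
where the sum runs over the same links. Under $P_\theta$, $\mathcal M$ is a continuous local martingale with quadratic variation $Q$. By the exponential martingale inequality,
\begin{equation}\label{eq:mart}
P_\theta\big(\mathcal M(T)>xk,\ Q(T)\le ack\big)\le\exp\big(-x^2k/(2ac)\big).
\end{equation}

Factor $\tilde Z_T=Z^{\rm in}Z^{\rm out}$, according to whether the receiving node of a link is in $U$ or not. The factor $Z^{\rm in}$ is a function of the data of $U$. It is a stochastic exponential under $P^0$, so $\E^0Z^{\rm in}\le1$.

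Let $\mathcal U$ be generated by the seed, $H$, and the whole paths $y_{ji}$ with $i\in U$. Under $P^0$, the remaining $y_{ji}/\sigma$ are still Brownian motions after $\mathcal U$ is added to the filtration at time zero. Hence $\E^0[Z^{\rm out}\mid\mathcal U]\le1$.

Let $E_k$ be the event that both inequalities of the lemma hold and $\mathcal M(T)\le xk$. On $E_k$ we have $Z_T\le\exp((ac/2+x)k)\tilde Z_T$. Therefore
$$P_\theta(E_k)\le\exp\big((ac/2+x)k\big)\,\E^0\big[Z^{\rm in}\,\mathbf 1\{\|\eta_k-\theta\|^2\le T^{-b}\}\big].$$
Let $\theta$ vary in a coset $\theta^0+S_U^\perp$. The measurements $z_i$, $i\in U$, do not change, so neither do $Z^{\rm in}$ and $\eta_k$. The indicator is supported on a subset of the coset of volume at most $2^cT^{-bc/2}$. By Tonelli's theorem,
$$\int_{\theta^0+S_U^\perp}P_\theta(E_k)\,d\theta\le2^c\exp\big((ac/2+x-bc/2)k\big)=2^c\exp(-xk).$$
Thus $\sum_kP_\theta(E_k)<\infty$ almost everywhere on every coset, and hence for almost every $\theta\in\R^n$. Combine this with (\ref{eq:mart}) and the Borel--Cantelli lemma. \qed

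\medskip
\noindent{\bf Proof of Lemma \ref{lem:block}:}
We bound the probabilities of three bad events.

\emph{Late excitation.} By Markov's inequality, $P(\tau\ge2^{\ell_k})\le2^{-\ell_k}\E\tau$. Outside this event, the record of each node $j$ starts with $x_j^k(\theta)$.

\emph{A misread index.} If $p_j=0$, node $j$ has only one index. Otherwise, suppose that it sends $\nu$ in some round, and put $E=\gamma^2sp_jL_k\ln2$. The readout is constant on each $I_\ell$, so (\ref{eq:phi}) gives
$$\frac1{\sigma\sqrt{L_k\ln2}}\int\phi_{\nu'}u^\top dY_{ji}=\sqrt E\,\mathbf 1\{\nu'=\nu\}+g_{\nu'}.$$
The $g_{\nu'}$ are independent standard Gaussian variables. They are independent of $\nu$, which is chosen at the start of the round.

Fix $\vartheta\in(\gamma^{-1/2},1)$. The index is read correctly if the correct statistic exceeds $\vartheta\sqrt E$ and no other does. Since $B_{j,k}\le2\exp(E/(2\gamma))$, the error probability is at most
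$$\exp\big(-(1-\vartheta)^2E/2\big)+2\exp\big(-(\vartheta^2-1/\gamma)E/2\big)\le C2^{-\varepsilon_0\ell_k}.$$
There are only $J|\mathcal E|$ readings in the block.

\emph{A confusable cell.} Put $U(v)=\{j:x_j^k(v)=x_j^k(\theta)\}$. Call a cell confusable if it contains a point $v$ such that $\|v-\theta\|\le2C_0\delta_{k-1}$, $c(U(v))\ge1$, and $\mathcal D_i^{k,J}(v)=\mathcal D_i^{k,J}(\theta)$ for some $i$. In that case $i\in U(v)$.

Fix a nonempty $U$ with $c(U)\ge1$, and consider the points with $\|v-\theta\|\le2C_0\delta_{k-1}$ and $U(v)=U$. The component of $v-\theta$ in $S_U$ has norm at most $C\delta_k$. These points are therefore covered by $C(\delta_{k-1}/\delta_k)^{c(U)}$ balls of radius $\delta_k$. Each ball meets at most $3^{nN}$ cells. Since $L_{k-1}\le L_k$, the points lie in at most
\begin{equation}\label{eq:count}
C\,2^{Jsc(U)L_k/2}
\end{equation}
cells, and this collection of cells is deterministic.

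Fix $v$ in one of these cells, and let $U_q=\{j:\mathcal D_j^{k,q}(v)=\mathcal D_j^{k,q}(\theta)\}$. Then $U=U_0\supseteq U_1\supseteq\dots\supseteq U_J$. If the cell is confusable, then $U_J\ne\emptyset$, so $U_q=U_{q-1}\ne\emptyset$ in at least $J-N$ rounds $q$.

In such a round, each $j\in\partial U_{q-1}$ holds different records under $v$ and $\theta$, but must send the same index under both. Given the maps of the earlier rounds, and provided that $U_{q-1}\neq\emptyset$, this has probability
$$\prod_{j\in\partial U_{q-1}}B_{j,k}^{-1}\le2^{-\gamma s\,p(\partial U_{q-1})L_k/2}\le2^{-\gamma s\,c(U)L_k/2}.$$
The last step uses $p(\partial U_{q-1})\ge c(U_{q-1})\ge c(U)$. A union bound over the sets of rounds shows that the cell is confusable with probability at most $2^J2^{-\gamma(J-N)sc(U)L_k/2}$. Multiply by (\ref{eq:count}) and sum over $U$. Since $\gamma(J-N)>J$, a confusable cell exists with probability at most $C2^{-\varepsilon_0\ell_k}$.

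Suppose that none of the three events occurs, and let $\|a-\theta\|\le C_0\delta_{k-1}$. The actual record of node $i$ is $\mathcal D_i^{k,J}(\theta)$, so the cell of $\theta$ qualifies in the definition of $\Phi_{i,k}(a)$. The selected cell contains a point within $2C_0\delta_{k-1}$ of $\theta$ and is not confusable. Thus its labels agree with those of $\theta$ on a set $U$ with $c(U)=0$. By (\ref{eq:C0}), all its points are within $C_0\delta_k$ of $\theta$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:read}:}
All statements below are for sufficiently large $\ell$, with a threshold that does not depend on $\theta$. From $\ell<\ell_{k_1+2}$ we get $s\ell_{k_1}\ge(r\gamma-o(1))\ell$, so
\begin{equation}\label{eq:k1}
\delta_{k_1(\ell)}^2=o(2^{-r\ell}).
\end{equation}
In particular, $k_0\le k_1$. From $\delta_{k_0}<\ell^22^{-\ell/2}$ we get $\ell_{k_0}\ge\ell/(2s)$. Hence $k_0\ge1$, and $\delta_{k_0-1}\ge\ell\rho_\ell$ by minimality.

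We first give a bound that holds whether or not decoding succeeds. The ripple integrates to zero. So, if $j$ is the parent of $i$ in the tree of $h$, then
\begin{equation}\label{eq:rec}
h^\top\bar\theta_i[\ell]=h^\top\hat\theta_j[\ell-1]+\sigma2^{1-\ell}\int_{I_{\ell-1}}h^\top dw_{ji}.
\end{equation}
Let $\zeta_\ell$ be the largest modulus of these noise terms over all $h$, all $i$, and the indices $\ell-2N,\dots,\ell$. It is the largest modulus of a bounded number of centered Gaussian variables with variances at most $C2^{-\ell}$. Therefore
$$\E\zeta_\ell^4\le C\rho_\ell^4,\qquad P(\zeta_\ell>\rho_\ell/2)\le C\exp(-\varepsilon_0\ell^2).$$
At the root $i=o(h)$ we have $|h^\top(\bar\theta_i[\ell]-\theta)|\le\|\theta\|\mathbf 1\{\tau\ge2^\ell\}$. Iterate (\ref{eq:clip}) and (\ref{eq:rec}) along the path to the root, which has fewer than $N$ links. For $\ell-N\le\ell'\le\ell$, this gives
\begin{equation}\label{eq:safe}
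\|\bar\theta_i[\ell']-\theta\|+\|\hat\theta_i[\ell']-\theta\|\le C\big(\rho_\ell+\zeta_\ell+\|\theta\|\mathbf 1\{\tau\ge2^{\ell-2N}\}\big).
\end{equation}

Let $\Omega_\ell$ be the event that $\tau<2^{\ell-2N}$, $\zeta_\ell\le\rho_\ell/2$, and all blocks with $\ell_k\ge(\ell-N)/(2s)$ are successful. By Lemma \ref{lem:block}, $P_\theta(\Omega_\ell^c)\le C2^{-\varepsilon_0\ell}$. On $\Omega_\ell$, for $\ell-N\le\ell'\le\ell$, (\ref{eq:safe}) gives
$$\|\bar\theta_i[\ell']-\theta\|\le C\rho_\ell\le\ell'\rho_{\ell'}\le C_0\delta_{k_0(\ell')-1}.$$
All blocks used in (\ref{eq:dec}) are successful, so
\begin{equation}\label{eq:good}
\|\tilde\theta_i[\ell']-\theta\|\le C_0\delta_{k_1(\ell')}\le\rho_\ell/4 .
\end{equation}

We claim that, on $\Omega_\ell$, a node at depth $g$ in the tree of $h$ does not clip the coordinate $h$ at any index $\ell'\in[\ell-N+g,\ell]$. At the root, this coordinate of the anchor is exact. At depth $g\ge1$, the parent does not clip at $\ell'-1$, by induction. Then (\ref{eq:rec}) and (\ref{eq:good}) give $|h^\top(\bar\theta_i[\ell']-\theta)|\le3\rho_\ell/4$. In both cases
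$$|h^\top(\tilde\theta_i[\ell']-\bar\theta_i[\ell'])|\le\rho_\ell\le\rho_{\ell'},$$
which proves the claim.

Consequently $\hat\theta_i[\ell]=\tilde\theta_i[\ell]$ on $\Omega_\ell$. The almost sure assertion follows from (\ref{eq:k1}), (\ref{eq:good}) and the Borel--Cantelli lemma. On $\Omega_\ell^c$, use (\ref{eq:safe}) and the Cauchy--Schwarz inequality to obtain
$$\E_\theta\|\hat\theta_i[\ell]-\theta\|^2\le C_0^2\delta_{k_1(\ell)}^2+C\rho_\ell^2P_\theta(\Omega_\ell^c)^{1/2}+C\|\theta\|^2P(\tau\ge2^{\ell-2N}).$$
The first two terms are $o(2^{-\ell})$ uniformly in $\theta$. The third is $\|\theta\|^2o(2^{-\ell})$, because $\E\tau<\infty$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:lp}:}
(i) The first two inequalities follow by comparing the constraints. For the third, start with subspaces $W_i=S_i$ and $p=0$. While some link $(j,i)$ has $W_j\not\subseteq W_i$, enlarge $W_i$ by one vector of $W_j\setminus W_i$ and add $1$ to $p_j$. By strong connectivity, the process ends with all $W_i=\R^n$, and so takes exactly $M$ steps. The dimension of $\sum_{i\in U}W_i$ can increase only in a step with $j\in\partial U$, and then by at most one. Hence $p(\partial U)\ge c(U)$ for all nonempty $U$.

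(ii) Let $p$ satisfy the constraints of $\uL$, and let $U$ be nonempty with $c(U)\ge1$. Take a strongly connected component $U'$ of the subgraph induced by $U$ that receives no link from $U\setminus U'$. Then $\partial U'\subseteq\partial U$ and $c(U')\ge c(U)$. By Condition \ref{cond},
$$p(\partial U)\ge p(\partial U')=\sum_{j\in\partial U'}d_j(U')p_j\ge c(U')\ge c(U).$$

(iii) Let $p$ be a rational optimizer for $\Gamma$. Choose $\eta>0$ such that $1$ and all $p_j$ are integer multiples of $\eta$. We start from $q=2p$ and increase $q$ in stages until it is feasible.

At a given stage, put $f(U)=c(U)-q(\partial U)$ and $x=\max_{U\ne\emptyset}f(U)$, and suppose that $x>0$. The functions $\dim S_U$ and $q(\partial U)=q(U\cup\partial U)-q(U)$ are submodular, so $f$ is supermodular. Call a nonempty set \emph{tight} if $f(U)=x$. The union of two intersecting tight sets is tight.

We construct a set $D$ that meets the boundary of every tight set, and then add $\eta$ to $q_j$ for all $j\in D$. All values of $f$ are multiples of $\eta$, so this lowers $x$ by at least $\eta$.

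Start with $D=\emptyset$, and call a tight set \emph{open} if its boundary misses $D$. The union of two intersecting open sets is open. While an open set exists, take an inclusion-maximal one, $W$. Each $i\in W$ has $m_i\ge c(W)\ge x$. Since $f(\mathcal V)=0$, there is an edge from some $j\notin W$ to some $i_0\in W$.

From $i_0$, move repeatedly to a neighbour in $W$ whose deficit is more than twice the current one, for as long as possible. This gives a path $i_0,\dots,i_g$. Put $\mu=m_{i_g}$ and $B=\cN_{i_g}\cap W$. Then $g\le\log_2(\mu/x)$, and $x\le m_b\le2\mu$ for all $b\in B$. Since $2p(\partial W)\le q(\partial W)\le c(W)\le\mu$, we also have
$$p(B)\ge p(\cN_{i_g})-p(\partial W)\ge\mu/2.$$
Add $j,i_0,\dots,i_g$ to $D$.

After this step, no open set meets $B$. Indeed, such a set $U$ was open before the step and meets $W$, so $U\subseteq W$ by maximality. The graph is undirected and $\partial U$ misses $D$. Hence $U$ contains $i_g,\dots,i_0$ in turn, and finally $j$, a contradiction. It follows that the nonempty sets $B$ from different steps of a stage are disjoint, and that the stage ends.

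The step adds at most $2+\log_2(\mu/x)\le2p(B)\psi(\mu)$ nodes, where $\psi(\mu)=(2+\log_2(\mu/x))/\mu$ is decreasing for $\mu\ge x$. Since $\mu\ge\max\{x,m_b/2\}$ for $b\in B$, we obtain $|D|\le2\sum_{b\in\mathcal V}p_bG(x,m_b)$, where
$$G(x,m)=\begin{cases}\frac2m\big(2+\log_2\frac m{2x}\big),&0<x\le m/2,\\ 2/x,&m/2<x\le m,\\ 0,&x>m.\end{cases}$$
This function is nonincreasing in $x$, and $\int_0^\infty G(x,m)\,dx\le2+1/\ln2+2\ln2<5$. Different stages have different values of $x$, all of them positive multiples of $\eta$. The total weight added is therefore at most
$$2\sum_bp_b\sum_{l\ge1}\eta\,G(l\eta,m_b)\le10\Gamma.$$
The final $q$ is feasible and satisfies $q(\mathcal V)\le12\Gamma$. \qed

\end{document}
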